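\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rzs}{R_{Z_\Sigma}}
\newcommand{\lzs}{L_{Z_\Sigma}}

\begin{document}

\title{The Optimal Rate Region of Decentralized Secure Aggregation
with Active Collusion over Sequential Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized secure aggregation (DSA), $K$ users with keys from a trusted dealer compute the sum of their inputs over a broadcast channel. If a user may collude passively with up to $T$ others, the optimal communication, individual key and source key rates are $(1,1,K-1)$ for every $T\le K-3$. We show that these rates cannot be kept when the users speak in turn and colluders may deviate from the protocol, and we determine the exact loss. For long inputs, under simulation-based security with vanishing error on every input vector, the optimal worst-case rates are
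\[
\left(1+\frac1m,\ 1+\frac1m,\ K+\frac Tm\right).
\]
Here $m=K-T-1$ if the colluders may abort after learning the sum, and $m=K-2T-2$ if fairness is required. In the latter case no finite rates suffice when $m\le0$. A two-pass scheme attains all three rates at once. The converse holds for any number of rounds, adaptive speaking orders, nonlinear keys and unlimited private randomness.
\end{abstract}

\section{Introduction}

Secure aggregation lets the participants in federated learning add up their model updates without disclosing them individually~\cite{bonawitz}. Its information-theoretic study asks how much communication and key material this takes. Zhao and Sun~\cite{zhaosun} answered the question for aggregation at a server. Zhang \emph{et al.}~\cite{dsa} introduced decentralized secure aggregation (DSA), in which $K$ users broadcast to one another and each of them recovers the sum. They proved that, per input symbol, each user must send one symbol and store one key symbol, and that the dealer must generate $K-1$ symbols. These rates do not depend on the collusion threshold $T$. They are attained because each key plays a dual role: it masks its owner's input, and it cancels the masks of everyone else.

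DSA has since been studied with groupwise keys~\cite{groupwise}, heterogeneous security constraints~\cite{hetero}, regular graphs~\cite{regular} and user dropouts~\cite{dropout}, in each case against colluders who send the prescribed messages. Sun~\cite{sun} studied communication and randomness rates for interactive secure summation, including the case where every party recovers the sum.

The model of~\cite{dsa} allows the broadcasts to be separated in time. The dual role then has a side effect: the last speaker learns the sum of the other inputs before it transmits. If it is willing to deviate, it can replace the aggregate by any vector it likes, and nobody can tell. This paper asks whether a different protocol with the same rates can withstand such \emph{active} collusion and, if not, what the best rates are.

Making inputs independent is a classical goal in cryptography~\cite{cgma}, and the tools that our scheme uses are classical too. They are ramp (packed) secret sharing~\cite{ramp,packed} and shares protected by one-time authentication tags~\cite{wc,rb}. Actively secure protocols for general computations with a dealer appear in~\cite{spdz,ikmop,gps,superpack}, and~\cite{spdz,ikmop} also give lower bounds and impossibility results for that model. Cleve~\cite{cleve} showed that fair coin tossing needs an honest majority. To our knowledge, none of these works determines the exact rates for a sum.

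The closest result in form is the dropout theorem of Li \emph{et al.}~\cite{dropout}. For two-round protocols with $U\le K-1$ survivors and passive colluders, the optimal communication rates of the two rounds are $1$ and $1/(U-T-1)$. There the two rounds are part of the model. Here the protocol may mix the submission of inputs and the release of the sum in any way, and the main task is to prove that it cannot gain from doing so.

\subsection{Summary of Contributions}
All results concern long inputs, a dealer, sequential broadcast, and statistical security for every input vector.
\begin{itemize}
\item We determine the optimal rate region of DSA under active collusion, both with abort and with fairness, for all $K\ge3$ and $0\le T\le K-2$. Each of the three rates of~\cite{dsa} strictly increases, even for $T=0$, and each now depends on $T$.
\item We prove a converse for arbitrary interactive protocols with free private randomness. It finds a moment at which all inputs are fixed while certain coalitions still know almost nothing about the sum. It then shows that the costs before and after this moment add up, for keys as well as for communication.
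\item We give a matching scheme. Its last speaker holds no share of the total mask, which is what makes the source key rate optimal.
\end{itemize}

\textit{Paper Organization.} Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the result. Sections~\ref{sec:scheme} and~\ref{sec:converse} prove achievability and the converse. Section~\ref{sec:conclusion} lists open questions.

\textit{Notation.} We write $[K]=\{1,\dots,K\}$, $X_\Ic=(X_k)_{k\in\Ic}$, $X=X_{[K]}$ and $X_{-k}=X_{[K]\setminus\{k\}}$. Logarithms and entropies are to base $q$. In asymptotic statements $q$, $K$ and $T$ are fixed, and $x\lesssim y$ means $x\le y+o(L)$.

\section{Problem Statement}\label{sec:model}

There are $K\ge3$ users, and User $k$ has an input $W_k\in\F_q^L$. Every user wants $S=\sum_kW_k$. Independently of the inputs, a dealer draws a source key $Z_\Sigma\in\F_q^{\lzs}$ and privately gives User $k$ a function $Z_k\in\F_q^{L_Z}$ of it. Put $C_k=(W_k,Z_k)$.

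Communication takes place in $\bar n=KL_X$ slots. In slot $u$ one symbol $M_u\in\F_q$ is broadcast to everyone. Let $\Pi_n=(M_1,\dots,M_n)$ and $\Pi=\Pi_{\bar n}$. The transcript so far, $\pi$, determines the next speaker $\kappa(\pi)\in[K]\cup\{0\}$, where $0$ denotes an idle slot carrying the symbol $0$. Along every transcript, each user speaks at most $L_X$ times. User $k$ draws its symbol from a prescribed distribution $p_k(\cdot\,|\,C_k,\pi)$. At the end it draws an output $\hat S_k\in\F_q^L\cup\{\bot\}$ from a distribution depending on $(C_k,\Pi)$. The symbol $\bot$ means ``abort''.

If all users follow the protocol, we require
\begin{equation}\label{eq:recovery}
\text{[Recovery]}\qquad \Pr\big(\hat S_1=\dots=\hat S_K=S\,\big|\,W=w\big)\ge1-\varepsilon\quad\text{for every }w.
\end{equation}

\textbf{Security model.} As in~\cite{dsa}, a user may collude with up to $T$ others. We assume $0\le T\le K-2$ and put $t=T+1$. A \emph{coalition} is a set $\Ac\subset[K]$ with $1\le|\Ac|\le t$, fixed before the keys are dealt. The other users are \emph{honest}. A \emph{strategy} for $\Ac$ is any randomized rule that fills the slots of its members, given $Z_\Ac$ and the earlier symbols. Any inputs that the coalition uses are part of the strategy. Its \emph{view} consists of $Z_\Ac$, $\Pi$ and its coins.

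We use the standard comparison with an ideal execution~\cite{goldreich}. A \emph{simulator}, which does not know the honest inputs, chooses $\Delta\in\F_q^L$. It then receives $Y=\Delta+\sum_{k\notin\Ac}w_k$ and produces a view. There are two variants.
\begin{itemize}
\item \emph{Security with abort.} After seeing $Y$, the simulator decides for each honest user whether that user outputs $Y$ or $\bot$.
\item \emph{Fair security.} All honest users output $Y$. Alternatively the simulator may choose $\Delta=\bot$, in which case it receives nothing and all honest users output $\bot$.
\end{itemize}
A protocol is \emph{$\varepsilon$-secure} if it satisfies~\eqref{eq:recovery} and, for every coalition $\Ac$ and every strategy, there is a simulator such that
\begin{equation}\label{eq:security}
\text{[Security]}\qquad d_{\rm TV}\big((\text{view},\text{honest outputs})_{\rm real},\ (\text{view},\text{honest outputs})_{\rm ideal}\big)\le\varepsilon
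\end{equation}
for every vector of honest inputs. Here $d_{\rm TV}$ is total variation distance.

\textbf{Performance metrics.} A triple $(R_X,R_Z,\rzs)\in\mathbb R^3$ is \emph{achievable} if there is a sequence of $\varepsilon$-secure protocols with $L\to\infty$, $\varepsilon\to0$ and
\[
\limsup L_X/L\le R_X,\qquad \limsup L_Z/L\le R_Z,\qquad \limsup \lzs/L\le\rzs .
\]
The sets of achievable triples in the two variants are $\Rc^*_{\rm abort}$ and $\Rc^*_{\rm fair}$.

\begin{remark}[Scope of the Model]
Private coins are free. Coins kept from slot to slot are covered, because a user can redraw them from their conditional law given $C_k$ and the transcript. Broadcast protocols organized in rounds are also covered if they tolerate colluders who wait for the honest messages of a round, since each round can be serialized. A channel that physically enforces simultaneous transmission is not covered. As in~\cite{dsa}, rates count symbols rather than entropy, and $L_X$ also applies to executions under attack.
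\end{remark}

\section{Main Result}\label{sec:main}

For an integer $m\ge1$, define
\[
\Rc(m)=\left\{(R_X,R_Z,\rzs)\ :\ R_X\ge1+\frac1m,\quad R_Z\ge1+\frac1m,\quad \rzs\ge K+\frac Tm\right\}.
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every finite field $\F_q$, every $K\ge3$ and every $0\le T\le K-2$,
\[
\Rc^*_{\rm abort}=\Rc(K-T-1),\qquad
\Rc^*_{\rm fair}=\begin{cases}\Rc(K-2T-2),&K>2T+2,\\ \emptyset,&K\le2T+2.\end{cases}
\]
When $K>2T+2$, the fair region is achieved by protocols in which honest users never output $\bot$.
\end{theorem}

\begin{IEEEproof}
Section~\ref{sec:scheme} constructs the protocols, and Section~\ref{sec:converse} proves the lower bounds.
\end{IEEEproof}

Table~\ref{tab:rates} compares these rates with the passive ones. We note three consequences.

\begin{table}[h]
\centering
\caption{Optimal Rates under Passive and Active Collusion}\label{tab:rates}
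\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
 & $R_X$ and $R_Z$ & $\rzs$\\\hline
Passive, $T\le K-3$ \cite{dsa} & $1$ & $K-1$\\\hline
Active with abort, $T\le K-2$ & $1+\frac1{K-T-1}$ & $K+\frac T{K-T-1}$\\\hline
Active and fair, $K>2T+2$ & $1+\frac1{K-2T-2}$ & $K+\frac T{K-2T-2}$\\\hline
\end{tabular}
\end{table}

\emph{1) The Cost of Active Collusion:} With abort, the overhead per user is $O(1/K)$ when a constant fraction of the users is honest. At $T=K-2$ the rates are $(2,2,2K-2)$. Privacy is vacuous for the largest coalitions in that case, but independence of the inputs is not.

\emph{2) The Cost of Fairness:} Fairness lowers $m$ by exactly $T+1$, and guaranteed delivery of an output costs nothing further. The threshold $K>2T+2$ is the honest majority familiar from~\cite{cleve,rb}. The rates are the new part of the statement.

\emph{3) Failure of Time Sharing:} In our scheme the last speaker has communication and key rates $1$. Rotating this role over $K$ blocks of the input would give every user the rate $1+\frac{K-1}{Km}$, which is below the optimum. So the rotated scheme is insecure. Indeed, it lets a user choose one block of its input after seeing another block of the sum.

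\section{Achievable Scheme}\label{sec:scheme}

\subsection{Motivating Example}

\begin{example}
Let $K=3$ and $T=0$. The scheme of~\cite{dsa} sends $X_k=W_k+Z_k$ with $Z_1+Z_2+Z_3=0$, and each output equals $X_1+X_2+X_3$. If User~3 speaks last, it forces any output $y$ by sending $y-X_1-X_2$.

To prevent this, use independent uniform masks $N_1,N_2,N_3$. Give the first half of $N_\Sigma=N_1+N_2+N_3$ to User~1 and the second half to User~2. The users broadcast $X_k=W_k+N_k$ in the order $1,2,3$. Users~1 and~2 then broadcast their halves with short authentication tags, and everyone outputs $X_1+X_2+X_3-N_\Sigma$.

Users~1 and~2 learn nothing before $X_3$ is sent, and by then their inputs are fixed. User~3 learns nothing before the second pass. Apart from the tags, the rates are $(3/2,3/2,3)$.

User~2 can still learn the sum and then withhold its half. For fairness, give all of $N_\Sigma$ to both User~1 and User~2. The rates become $(2,2,3)$. \hfill$\lozenge$
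\end{example}

\subsection{General Scheme}

Let $m=K-T-1$ for security with abort, and $m=K-2T-2\ge1$ for fair security. Take $\ell$ with $q^\ell\ge K$, put $\F=\F_{q^\ell}$ and $L=m\ell^2$, and identify $\F_q^L$ additively with $(\F^\ell)^m$. Fix distinct $\alpha_1,\dots,\alpha_{K-1}\in\F$.

The source key consists of the following independent uniform variables:
\begin{itemize}
\item masks $N_1,\dots,N_K\in\F_q^L$;
\item vectors $U_0,\dots,U_{T-1}\in\F^\ell$;
\item pairs $(\beta_{ki},\gamma_{ki})\in\F^2$ for $k\in[K-1]$ and $i\in[K]\setminus\{k\}$.
\end{itemize}
Write $N_\Sigma=\sum_kN_k=(A_1,\dots,A_m)$ with $A_r\in\F^\ell$. Define a polynomial, shares and tags by
\[
f(x)=\sum_{r=0}^{T-1}U_rx^r+\sum_{r=1}^mA_rx^{T+r-1},\qquad
Y_k=f(\alpha_k),\qquad
\tau_{ki}=\gamma_{ki}+\sum_{v=1}^{\ell}Y_{k,v}\,\beta_{ki}^{\,v}.
\]
Every User $i$ receives $N_i$ and the pairs $(\beta_{ki},\gamma_{ki})$ for $k\in[K-1]\setminus\{i\}$. Every User $k\le K-1$ also receives $Y_k$ and the tags $(\tau_{ki})_{i\ne k}$.

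In the first pass, Users $1,\dots,K$ broadcast $X_k=W_k+N_k$ in this order. In the second pass, Users $1,\dots,K-1$ broadcast their shares and tags.

\textbf{Input Sum Recovery.} User $i$ accepts its own share, if it has one, and every broadcast share whose tag agrees with $(\beta_{ki},\gamma_{ki})$. If it accepts fewer than $T+m$ shares, it outputs $\bot$. Otherwise it interpolates $f$ from the first $T+m$ of them, reads off $N_\Sigma$, and outputs $\sum_kX_k-N_\Sigma$. If nobody deviates, this is exactly $S$. In the fair variant $T+m=K-1-t$, and at least this many shareholders are honest. So honest users never output $\bot$.

\textbf{Performance.} It suffices to take
\[
L_X=L+\frac Lm+(K-1)\ell,\qquad L_Z=L+\frac Lm+3(K-1)\ell,\qquad \lzs=KL+\frac{TL}m+2(K-1)^2\ell .
\]
As $\ell\to\infty$, the rates tend to the corner of $\Rc(m)$.

\textbf{Proof of Security.} Fix a coalition $\Ac$ and a strategy. Let $s=\sum_{k\notin\Ac}w_k$ and $\Delta=\sum_{k\in\Ac}(X_k-N_k)$, where $X_k$ is what User $k$ actually sends.

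First consider forgeries. For honest $i$, the element $\beta_{ki}$ is independent of the coalition's view, because $\gamma_{ki}$ masks $\tau_{ki}$ and User $i$ never uses this pair in its messages. Suppose $k\in\Ac$ sends $Y'\ne Y_k$ with tag $\tau'$. User $i$ accepts only if
\[
\sum_{v=1}^\ell(Y'_v-Y_{k,v})\beta_{ki}^{\,v}=\tau'-\tau_{ki},
\]
which holds for at most $\ell$ values of $\beta_{ki}$. Hence, except with probability $K^2\ell q^{-\ell}$, no honest user accepts a false share. In that case every honest output is $s+\Delta$ or $\bot$.

It remains to show that a simulator can run an exact copy of the real execution while using only $s$, and only after $\Delta$ is determined. Choose an honest user $h$, taking $h=K$ if User $K$ is honest. Substitute $N_k'=N_k+w_k$ for honest $k\ne h$, and $N_h'=N_h+w_h-s$. This preserves $N_\Sigma$ and the uniform law of the masks. So we may assume that User $h$ has input $s$ and that all other honest inputs are zero.

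If $K\notin\Ac$, then $s$ is first needed for $X_K$. All members of $\Ac$ have spoken by then, so $\Delta$ is determined.

If $K\in\Ac$, the coalition holds at most $T$ shares. Let $\phi_s$ be a polynomial of degree less than $T+m$ whose top $m$ coefficients form $s$ and which vanishes at $\alpha_k$ for every $k\in\Ac\setminus\{K\}$. It exists by interpolation of the $T$ lower coefficients. Substitute $N_h'=N_h+s$ and $f'=f+\phi_s$. This translates the uniform variables $(N_1,\dots,N_K,U_0,\dots,U_{T-1})$ and leaves the coalition's keys unchanged. In the new variables, the first pass is that of an execution with all honest inputs zero. The value $s$ enters only in the second pass, through the honest shares $f'(\alpha_k)-\phi_s(\alpha_k)$ and their tags.

In both cases the simulator submits $\Delta$, obtains $s=Y-\Delta$, completes the copy and returns its view. In the abort variant it assigns $\bot$ to those honest users who output $\bot$ in the copy. The ideal outputs differ from those of the copy only after a forgery. Thus~\eqref{eq:security} holds with $\varepsilon=K^2\ell q^{-\ell}\to0$.

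\begin{remark}[Perfect Passive Guarantees]
The view is simulated exactly, and recovery is exact when nobody deviates. The scheme therefore keeps the perfect recovery and perfect privacy of~\cite{dsa}. Only the protection against forged shares is statistical.
\end{remark}

\section{Converse: Lower Bounds on Communication and Key Rates}\label{sec:converse}

Fix a sequence of $\varepsilon$-secure protocols, in either variant, with $L\to\infty$, $\varepsilon\to0$ and $L_X=O(L)$. We first use two attacks to constrain the order in which information is revealed. We then turn these constraints into entropy inequalities.

\subsection{Committed Users and Informed Coalitions}

Let $P$ be the law of an execution in which the inputs are independent and uniform and nobody deviates. It has the usual product form
\[
P(W=w,Z=z,\Pi_n=\pi)=q^{-KL}P(Z=z)\prod_{k=1}^K\psi_k(\pi\,|\,w_k,z_k),
\]
where $\psi_k$ is the product of the probabilities of User $k$'s symbols in $\pi$, and idle slots of $\pi$ carry $0$. Hence the conditional law of $W_k$ given $(Z,W_{-k},\Pi_n)$ depends only on $(Z_k,\Pi_n)$. We denote it by $\nu_k(\cdot\,|\,Z_k,\Pi_n)$. In particular, User $k$ can sample from it.

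For a coalition $\Ac$, let $\mu_\Ac(\cdot\,|\,C_\Ac,\Pi_n)$ be the conditional law of $S$ under $P$. Put
\[
\theta=q^{\sqrt L-L},\qquad \delta=4\varepsilon+q^{-\sqrt L},\qquad \eta=\varepsilon KL+1 .
\]
We say that
\begin{itemize}
\item User $k$ is \emph{committed at time $n$} if $\nu_k(W_k\,|\,Z_k,\Pi_n)>1/2$;
\item $\Ac$ is \emph{informed at time $n$} if $\mu_\Ac(S\,|\,C_\Ac,\Pi_n)\ge\theta$.
\end{itemize}
Both events are determined by $(C,\Pi_n)$.

A \emph{targeted attack} by $\Ac$ is a family of strategies $\sigma[w_\Ac,s]$, one for each value $w_\Ac$ of the coalition's inputs and each guess $s\in\F_q^L$ of the sum. To \emph{run} the attack is to draw $W$ uniformly and let $\Ac$ use $\sigma[W_\Ac,S]$, so that the guess is right. Condition~\eqref{eq:security} applies to each member of the family, because it is required for every strategy and every vector of honest inputs.

\subsection{Key Lemmas}

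The first lemma expresses privacy in terms of mutual information.

\begin{lemma}\label{lem:privacy}
When a targeted attack by $\Ac$ is run, $I(W;Z_\Ac,\Pi\,|\,W_\Ac,S)\le\eta$. In particular, this holds under $P$ for every coalition.
\end{lemma}

\begin{IEEEproof}
Let $V=(Z_\Ac,\Pi)$, and let $V'$ be the corresponding part of the view produced by the simulator for $\sigma[W_\Ac,S]$. Given $W$, the law of $V'$ depends only on $(W_\Ac,S)$. By~\eqref{eq:security}, we can couple $V$ and $V'$ given $W$ so that they differ with probability at most $\varepsilon$. Conditioning on whether they differ gives
\[
H(W|W_\Ac,S)=H(W|W_\Ac,S,V')\le H(W|W_\Ac,S,V)+\varepsilon KL+1 .
\]
For the last claim, let $\sigma[w_\Ac,s]$ follow the protocol with inputs $w_\Ac$.
\end{IEEEproof}

Call a targeted attack \emph{triggered at time $n$} if $\sigma[w_\Ac,s]$ follows the protocol with inputs $w_\Ac$ in the first $n$ slots, and follows it to the end unless $\mu_\Ac(s\,|\,C_\Ac,\Pi_n)\ge\theta$. When such an attack is run, the coalition deviates only if it is informed at time $n$. The next lemma says that it is then too late to change the sum.

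\begin{lemma}\label{lem:trigger}
Run a targeted attack that is triggered at time $n$. Except with probability $3\varepsilon+q^{-\sqrt L}$, all honest outputs lie in $\{S,\bot\}$ in the abort variant, and all of them equal $S$ in the fair variant.
\end{lemma}

\begin{IEEEproof}
Fix $(w_\Ac,s)$, and let $\Delta$ be the choice of the simulator for $\sigma[w_\Ac,s]$. The law of $\Delta$ does not depend on the honest inputs. To study it, use this fixed strategy against uniform honest inputs. The mean of $\mu_\Ac(s\,|\,C_\Ac,\Pi_n)$ is then $P(S=s\,|\,W_\Ac=w_\Ac)=q^{-L}$. By Markov's inequality, the coalition deviates with probability at most $q^{-\sqrt L}$.

By~\eqref{eq:recovery} and~\eqref{eq:security}, the ideal honest outputs therefore equal $\sum_{k\in\Ac}w_k+\sum_{k\notin\Ac}W_k$ with probability at least $1-2\varepsilon-q^{-\sqrt L}$. Hence
\[
\Pr\Big(\Delta=\sum_{k\in\Ac}w_k\Big)\ge1-2\varepsilon-q^{-\sqrt L}.
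\]
Now apply~\eqref{eq:security} with the same simulator to any honest inputs for which the total sum is $s$, and average over $W$.
\end{IEEEproof}

It follows that a coalition cannot become informed before all its members are committed. The proof switches an input in the middle of the protocol, an idea used for two-party feasibility questions in~\cite{mpr}.

\begin{lemma}\label{lem:commit}
For every coalition $\Ac$, every $j\in\Ac$ and every $n$,
\[
P(\Ac\text{ is informed at time }n\text{ and User }j\text{ is not committed at time }n)\le2\delta .
\]
\end{lemma}

\begin{IEEEproof}
Call this probability $p$. Consider the following experiment with uniform inputs. After slot $n$, User $j$ draws $W_j'$ from $\nu_j(\cdot\,|\,Z_j,\Pi_n)$ and continues the protocol with input $W_j'$. The tuple $(Z,W_{-j},W_j',\Pi_n)$ has the same law as $(Z,W_{-j},W_j,\Pi_n)$. So, by~\eqref{eq:recovery}, all users output $S-W_j+W_j'$ except with probability $\varepsilon$.

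Now let $\Ac$ make this switch only if $\mu_\Ac(s\,|\,C_\Ac,\Pi_n)\ge\theta$. This is a targeted attack triggered at time $n$. When run, it can be coupled to agree with the experiment whenever $\Ac$ is informed at time $n$. If User $j$ is not committed, then $W_j'\ne W_j$ with conditional probability at least $1/2$. So with probability at least $p/2-\varepsilon$, the honest outputs are neither $S$ nor $\bot$. Lemma~\ref{lem:trigger} gives $p/2-\varepsilon\le3\varepsilon+q^{-\sqrt L}$.
\end{IEEEproof}

We next find the time at which to cut the transcript. Since $\varepsilon$ may vanish very slowly, a union bound over all slots is not available, and we use a sparse grid of times instead. Let $g=\lceil(\delta+1/L)^{-1/2}\rceil$. Then
\begin{equation}\label{eq:g}
g\to\infty,\qquad g\delta\to0,\qquad g\eta=o(L).
\end{equation}
Let $\Fc$ be the family of sets $\Bc\subset[K]$ with $\min\{t,K-t\}\le|\Bc|\le t$. In the fair variant we look for a coalition that is informed ahead of others, in the spirit of~\cite{cleve}.

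\begin{lemma}\label{lem:cut}
For all large $L$ there are times $n^-\le n$ with $n-n^-=o(L)$, a user $j$, a set $\Dc\subseteq[K]\setminus\{j\}$ and a time $n^*\in\{n^-,n\}$ with the following property. We have $\Dc=\emptyset$ in the abort variant and $\Dc\in\Fc$ in the fair variant, and the event $E$ that
\begin{enumerate}
\item every user is committed at time $n$,
\item no $\Bc\in\Fc$ containing $j$ is informed at time $n^-$, and
\item in the fair variant, $\Dc$ is informed at time $n^*$
\end{enumerate}
satisfies $P(E)\ge1/(K2^{K+2}g)$.
\end{lemma}

\begin{IEEEproof}
Let $n_i=\lfloor i\bar n/g\rfloor$ for $0\le i\le g$. Consecutive grid times differ by $o(L)$. Let $\Omega$ be the event that (a) at each grid time, all members of every informed coalition are committed, and (b) every coalition is informed at time $\bar n$.

By Lemma~\ref{lem:commit}, (a) fails with probability $O(g\delta)=o(1)$. For (b), take a coalition $\Ac$ and $k\in\Ac$. Given $(C_\Ac,\Pi)$, the output $\hat S_k$ is independent of $S$. Thus the probability that $\hat S_k=S$ and $\mu_\Ac(S\,|\,C_\Ac,\Pi)<\theta$ is at most $\theta$. So $\Ac$ is uninformed at time $\bar n$ with probability at most $\varepsilon+\theta$. Hence $P(\Omega)\ge1/2$ for large $L$.

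Consider an outcome in $\Omega$. No user is committed at time $0$, and all users are committed at time $\bar n$.

In the abort variant, let $i\ge1$ be the first index such that all users are committed at $n_i$. Some user $j$ is not committed at $n_{i-1}$. By (a), no coalition containing $j$ is informed at $n_{i-1}$. Put $\Dc=\emptyset$ and $n^*=n_i$.

In the fair variant, let $i\ge1$ be the first index such that, at $n_i$, all users are committed and some member of $\Fc$ is informed. There are two cases.
\begin{itemize}
\item Some $\Dc\in\Fc$ is informed at $n_{i-1}$. Put $n^*=n_{i-1}$. By minimality of $i$, some user $j$ is not committed at $n_{i-1}$. By (a), no coalition containing $j$ is informed at that time. In particular $j\notin\Dc$.
\item No member of $\Fc$ is informed at $n_{i-1}$. Put $n^*=n_i$, take $\Dc\in\Fc$ informed at $n_i$, and take any $j\notin\Dc$.
\end{itemize}
So every outcome in $\Omega$ satisfies 1)--3) with $n^-=n_{i-1}$ and $n=n_i$ for some tuple $(i,j,\Dc,n^*)$. There are at most $gK2^{K+1}$ tuples, and we fix the most likely one.
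\end{IEEEproof}

Fix these data. Write $\Hc=[K]\setminus\Dc$, $\Pi'=\Pi_n$ and $\Pi''=(M_{n+1},\dots,M_{\bar n})$.

In the abort variant, let $\tilde P=P$. In the fair variant, let $\tilde P$ be the law obtained by running the following targeted attack. The coalition $\Dc$ follows the protocol through slot $n$. Afterwards it sends only zeros if $\mu_\Dc(s\,|\,C_\Dc,\Pi_{n^*})\ge\theta$, and otherwise it keeps following the protocol. This attack is triggered at time $n^*$.

In both variants, $(C,\Pi')$ has the same law under $\tilde P$ as under $P$, and it determines $E$. Define
\[
Q=\tilde P(\,\cdot\,|\,E),\qquad \rho=\log\frac1{P(E)}=o(L).
\]
\emph{From now on, entropies and mutual informations without a subscript are computed under $Q$.}

We use two rules to pass to $Q$. First, if $F$ and $G$ are functions of $(C,\Pi')$, then
\begin{equation}\label{eq:transferH}
0\le\mathbb E_Q[-\log P(F|G)]-H(F|G)\le\rho ,
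\end{equation}
because the difference is a conditional divergence and is at most $D(Q_{C,\Pi'}\|P_{C,\Pi'})=\rho$. Second, for any $F,G,V$,
\begin{equation}\label{eq:transferI}
I(F;G|V)\le\frac{I_{\tilde P}(F;G|V,\mathbf 1_E)}{P(E)}\le\frac{I_{\tilde P}(F;G|V)+1}{P(E)} .
\end{equation}
By~\eqref{eq:g}, the right side is $o(L)$ whenever $I_{\tilde P}(F;G|V)=O(\eta)$.

\begin{lemma}\label{lem:estimates}
For every $k\in[K]$, every $\Bc\in\Fc$ containing $j$, and every proper subset $\Ic\subsetneq\Hc$,
\begin{align}
I(W_k;\Pi'\,|\,Z,W_{-k})&\gtrsim L,\label{eq:e1}\\
H(S\,|\,C_\Bc,\Pi')&\gtrsim L,\label{eq:e2}\\
H(S\,|\,C_j,\Pi)&=o(L),\label{eq:e3}\\
I(W;Z_\Bc,\Pi'\,|\,W_\Bc)&=o(L),\label{eq:e4}\\
I(W_\Ic;\Pi)&=o(L).\label{eq:e5}
\end{align}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:transferH}, $H(W_k|Z,W_{-k})\ge L-\rho$. Since User $k$ is committed at time $n$ on $E$, the same rule gives $H(W_k|Z,W_{-k},\Pi')\le\log2$. This proves~\eqref{eq:e1}.

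On $E$, the coalition $\Bc$ is not informed at time $n^-$. So~\eqref{eq:transferH} gives $H(S|C_\Bc,\Pi_{n^-})\ge L-\sqrt L-\rho$. The next $n-n^-=o(L)$ symbols lower this by at most $o(L)$, which proves~\eqref{eq:e2}.

We have $\tilde P(\hat S_j\ne S)\le\delta$. In the abort variant this is~\eqref{eq:recovery}, and in the fair variant it is Lemma~\ref{lem:trigger}, since $j\notin\Dc$. Hence $Q(\hat S_j\ne S)=O(g\delta)=o(1)$. Under $Q$, the output $\hat S_j$ is still drawn from $(C_j,\Pi)$ alone. Fano's inequality gives~\eqref{eq:e3}.

For~\eqref{eq:e4}, write
\[
I(W;Z_\Bc,\Pi'|W_\Bc)=I(S;Z_\Bc,\Pi'|W_\Bc)+I(W;Z_\Bc,\Pi'|W_\Bc,S).
\]
The first term is at most $L-H(S|C_\Bc,\Pi')$, which is $o(L)$ by~\eqref{eq:e2}. The second involves only $(C,\Pi')$. Its value under $\tilde P$ thus equals its value under $P$, which is at most $\eta$ by Lemma~\ref{lem:privacy}. Now apply~\eqref{eq:transferI}.

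For~\eqref{eq:e5}, we claim that $I_{\tilde P}(W;\Pi|W_\Dc,S)\le2\eta$. If $\Dc\ne\emptyset$, this is Lemma~\ref{lem:privacy}. If $\Dc=\emptyset$, note that $W_1$, $W_2$ and $S$ are independent under $P$ because $K\ge3$. Lemma~\ref{lem:privacy} for the coalitions $\{1\}$ and $\{2\}$ gives
\[
I_P(W;\Pi|S)=I_P(W_1;\Pi|S)+I_P(W;\Pi|W_1,S)\le I_P(W_1;\Pi|W_2,S)+\eta\le2\eta .
\]
This proves the claim. Some user lies outside $\Ic\cup\Dc$, so $W_\Ic$ is independent of $(W_\Dc,S)$ under $\tilde P$. Therefore $I_{\tilde P}(W_\Ic;\Pi)\le I_{\tilde P}(W_\Ic;\Pi|W_\Dc,S)\le2\eta$, and~\eqref{eq:transferI} applies again.
\end{IEEEproof}

Finally, we charge the information in the transcript to the individual speakers. Define
\[
c_k(u)=\sum_{\pi\in\F_q^{u-1}:\ \kappa(\pi)=k}Q(\Pi_{u-1}=\pi)\,I(C;M_u\,|\,\Pi_{u-1}=\pi),\qquad
a_k=\sum_{u\le n}c_k(u),\qquad b_k=\sum_{u>n}c_k(u).
\]
Thus $a_k$ and $b_k$ measure what User $k$ reveals before and after the cut. Under $Q$ the members of $\Dc$ send only zeros after the cut, so $b_k=0$ for $k\in\Dc$.

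\begin{lemma}\label{lem:loads}
For every $\Ic\subseteq[K]$,
\begin{align}
I(C;\Pi)&=\sum_{k=1}^K(a_k+b_k),\label{eq:l1}\\
I(C;\Pi'\,|\,C_\Ic)&\le\sum_{k\notin\Ic}a_k+\rho,\label{eq:l2}\\
I(C;\Pi''\,|\,C_\Ic,\Pi')&\le\sum_{k\notin\Ic}b_k.\label{eq:l3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Equation~\eqref{eq:l1} is the chain rule, as idle slots contribute nothing. Expand the other two left sides in the same way, into terms
\[
Q(\Pi_{u-1}=\pi)\,I(C;M_u\,|\,C_\Ic,\Pi_{u-1}=\pi),
\]
and let $k=\kappa(\pi)\in[K]$.

If $k\notin\Ic$, removing the conditioning on $C_\Ic$ can only increase the term, since $C_\Ic$ is a function of $C$. These terms give the sums on the right.

If $k\in\Ic$ and $u>n$, the term is zero. Indeed, $E$ is determined by $(C,\Pi')$. So under $Q$, given $(C,\Pi_{u-1})$, the symbol $M_u$ is drawn from $p_k(\cdot|C_k,\pi)$ if $k\in\Hc$, and it is $0$ if $k\in\Dc$.

If $k\in\Ic$ and $u\le n$, then $p_k(\cdot|C_k,\pi)$ is determined by $(C_\Ic,\pi)$, so
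\[
I(C;M_u|C_\Ic,\Pi_{u-1}=\pi)\le\mathbb E_Q\Big[D\big(Q_{M_u|C,\Pi_{u-1}=\pi}\,\big\|\,p_k(\cdot|C_k,\pi)\big)\,\Big|\,\Pi_{u-1}=\pi\Big].
\]
After weighting by $Q(\Pi_{u-1}=\pi)$, these divergences are among the nonnegative terms in the chain rule for $D(Q_{C,\Pi'}\|P_{C,\Pi'})=\rho$. Their total is at most $\rho$.
\end{IEEEproof}

\subsection{Lower Bounds on Communication and Key Rates}

Every user reveals about $L$ symbols or more before the cut. Indeed, by~\eqref{eq:l2} and~\eqref{eq:e1},
\begin{equation}\label{eq:a}
a_k\gtrsim I(C;\Pi'\,|\,C_{-k})\ge I(W_k;\Pi'\,|\,Z,W_{-k})\gtrsim L,\qquad k\in[K].
\end{equation}
After the cut, the sum must still be delivered. For every $\Bc\in\Fc$ with $j\in\Bc\subseteq\Hc$, we get from \eqref{eq:l3}, \eqref{eq:e2} and~\eqref{eq:e3} that
\begin{equation}\label{eq:b}
\sum_{k\in\Hc\setminus\Bc}b_k=\sum_{k\notin\Bc}b_k\ge I(S;\Pi''\,|\,C_\Bc,\Pi')=H(S|C_\Bc,\Pi')-H(S|C_\Bc,\Pi)\gtrsim L .
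\end{equation}

\subsubsection{Proof that $\Rc^*_{\rm fair}=\emptyset$ for $K\le2T+2$}
Here $K-t\le|\Dc|\le t$, so $\Hc\in\Fc$. Taking $\Bc=\Hc$ in~\eqref{eq:b} gives $0\gtrsim L$, a contradiction.

In all remaining cases put $m=|\Hc|-t$. In the abort variant $m=K-T-1$. In the fair variant $\Fc$ consists of the sets of size $t$, so $m=K-2T-2$. In both, $m\ge1$.

The set $\Hc\setminus\{j\}$ has $T+m$ members. List them as $k_1,\dots,k_{T+m}$ with $b_{k_1}\ge\dots\ge b_{k_{T+m}}$, and fix
\[
\Bc=\{j,k_1,\dots,k_T\}.
\]
Then $\Bc\in\Fc$ and $\Bc\subsetneq\Hc$. The first sum in~\eqref{eq:b} has $m$ terms, of which $b_{k_{T+1}}$ is the largest. Therefore
\begin{equation}\label{eq:top}
b_{k_1}\ge\dots\ge b_{k_{T+1}}\gtrsim L/m .
\end{equation}

\subsubsection{Proof of $R_X\ge1+1/m$}
Let $k=k_1$. A slot carries one symbol, so $c_k(u)$ is at most the probability that User $k$ speaks in slot $u$. Summing over $u$ and using~\eqref{eq:a} and~\eqref{eq:top},
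\[
L_X\ge a_k+b_k\gtrsim(1+1/m)L .
\]

\subsubsection{Proof of $R_Z\ge1+1/m$}
For the same user, \eqref{eq:e5} and Lemma~\ref{lem:loads} with $\Ic=\{k\}$ give
\begin{align*}
L_Z&\ge I(Z_k;\Pi\,|\,W_k)=I(C_k;\Pi)-I(W_k;\Pi)\\
&\gtrsim I(C;\Pi)-I(C;\Pi\,|\,C_k)\gtrsim a_k+b_k\gtrsim(1+1/m)L .
\end{align*}

\subsubsection{Proof of $\rzs\ge K+T/m$}
The key vector $Z$ takes at most $q^{\lzs}$ values. Hence
\begin{subequations}
\begin{align}
\lzs&\ge I(Z;Z_\Bc,\Pi'\,|\,W)\notag\\
&=I(C;Z_\Bc,\Pi'\,|\,W_\Bc)-I(W;Z_\Bc,\Pi'\,|\,W_\Bc)\notag\\
&\gtrsim I(C;\Pi'\,|\,W_\Bc)+H(Z_\Bc\,|\,W_\Bc,\Pi')\label{eq:s1}\\
&\ge I(C;\Pi'\,|\,W_\Bc)+I(Z_\Bc;\Pi''\,|\,W_\Bc,\Pi')\notag\\
&=I(C;\Pi\,|\,W_\Bc)-I(C;\Pi''\,|\,C_\Bc,\Pi')\notag\\
&\gtrsim I(C;\Pi)-\sum_{k\notin\Bc}b_k\label{eq:s2}\\
&=\sum_{k=1}^Ka_k+\sum_{k\in\Bc}b_k\ \gtrsim\ KL+\frac{TL}m.\label{eq:s3}
\end{align}
\end{subequations}
Step~\eqref{eq:s1} uses~\eqref{eq:e4} and the chain rule. Step~\eqref{eq:s2} uses~\eqref{eq:e5} and~\eqref{eq:l3}, both with $\Ic=\Bc$. Step~\eqref{eq:s3} uses \eqref{eq:l1}, \eqref{eq:a} and~\eqref{eq:top}.

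Dividing the three bounds by $L$ and letting $L\to\infty$ completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Over sequential broadcast, the passive DSA rates $(1,1,K-1)$ cannot be extended to active collusion by any interactive protocol. We determined the optimal rates that replace them, with abort and with fairness. The extra cost arises because the last user to commit must still be ignorant of the sum, so the others have to deliver it afterwards from fresh key material.

Three questions remain open. 1) Our scheme has a small forgery probability, and we do not know the optimal rates when $\varepsilon=0$. 2) The converse uses security for every input vector, and we do not know the rates when~\eqref{eq:security} is required only on average over uniform inputs. 3) One may ask for fairness against small coalitions together with security with abort against larger ones. Theorem~\ref{thm:main} settles only the two extremes of that problem.

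\end{document}
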